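\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Fast Rate for Square Loss in\\
Overparametrized Neural Network Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square loss is a practical alternative to cross-entropy for training neural
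network classifiers, and it comes with a fast convergence guarantee. Hu, Wang,
Wang and Li showed that a wide one-hidden-layer ReLU network, trained by
gradient descent with square loss and $\ell_2$ regularization, has excess risk
$O_\PP(n^{-d(\kappa+1)/((2d-1)(\kappa+2))})$ under Tsybakov's noise condition.
Their argument rests on an earlier analysis of the training trajectory, an
oracle inequality from empirical process theory, and the spectrum of the neural
tangent kernel. We give a short, self-contained proof that needs none of the
three. One induction shows that the network tracks ridge regression on its own
initial features. A leave-one-out identity and a net of the sphere then bound
the risk of that regression. The only tail bound used is Markov's inequality.
The proof also removes the assumption on the input density and the dependence
of the width on the smallest eigenvalue of the kernel matrix.
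\end{abstract}

\section{Introduction}

Neural network classifiers are usually trained with cross-entropy, although
square loss does about as well on many benchmarks \cite{HB}. Hu, Wang, Wang and
Li \cite{HWWL} gave theoretical support for square loss in the neural tangent
kernel (NTK) regime \cite{JGH}. Their main theorem \cite[Theorem 3.1]{HWWL}
concerns noisy labels and the network that gradient descent (GD) actually
returns. It bounds the excess misclassification risk by a rate that can be
faster than $n^{-1/2}$. The proof draws on three substantial results.

\medskip\noindent\textbf{Training dynamics}\quad
The trained network is replaced by kernel ridge regression with the
infinite-width NTK. This step is taken from \cite[Section 5]{HWLC}, and the
width it requires depends on the smallest eigenvalue of the NTK matrix.

\medskip\noindent\textbf{Estimation error}\quad
The kernel estimator is analyzed with an oracle inequality of Steinwart and
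Scovel \cite{SS}. Applying it takes a variance bound for the regularized loss
and a further argument to control the norm of the estimator.

\medskip\noindent\textbf{Capacity}\quad
The oracle inequality needs an entropy bound. This is deduced from the
eigenvalues of the NTK, which are computed with spherical harmonics
\cite{BM,HWLC}.

\medskip
We observe that the infinite-width estimator can be left out altogether. Ridge
regression on the network's finitely many initial features is easier to compare
with GD, and its risk can be bounded directly. The three results above are
replaced as follows.
\begin{itemize}
\item \underline{Contraction}: Weight decay makes the linearized GD step a
contraction in parameter space, whatever the data. A single induction therefore
controls the network at training and test inputs together. No kernel matrix has
to be well conditioned or close to its limit.
\item \underline{Leave-one-out}: An exact identity bounds the prediction error
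by the fixed-design bias and the trace of the hat matrix. The target need not
lie in the span of the features, so the bound applies at finite width.
\item \underline{Rounding}: Rounding the inputs to an $\varepsilon$-net leaves a
feature matrix of rank $O(\varepsilon^{1-d})$ and changes each row by
$O(\varepsilon)$ in mean square. This bounds the trace without any information
on eigenvalues.
\end{itemize}

The shortest route to the theorem that we can assemble from the literature
replaces \cite{SS} by the elementary analysis of ridge regression due to
Mourtada and Rosasco \cite{MR}. Their paper is the closest precedent for our
second step, and we borrow its use of exchangeability; see also \cite{Zhang}.
Their bound is for a well-specified model and is expressed, by operator
convexity, through the population covariance. That route thus still needs the
trajectory analysis and an eigenvalue estimate. We stay with the sample hat
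matrix and use the leaving-out-one argument of Craven and Wahba \cite{CW}.
The principle behind our third step, that H\"older continuity and covering
numbers limit the spectrum of a kernel, is classical \cite{Kuhn,CK}; see
\cite{Tak} for related recent work in kernel learning. We apply it to the random
features themselves. This avoids transferring an effective dimension from
infinite to finite width by concentration, as is done in \cite{RR}.

Several other devices come from the NTK literature. Measuring the weights from
the decayed initialization is an idea of \cite{HWLC}. Counting the neurons that
change sign is standard \cite{DZPS,ALS,JLT}, as is sampling a finite-width
comparator from an infinite-width one \cite{RaRe,JT,JLT}. The last step, from
squared error to misclassification error, is the usual comparison inequality
\cite{AT} and is the same as in \cite{HWWL}. Sharp regression rates without a
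smallest-eigenvalue condition are known for a different algorithm, early-stopped
GD without a penalty. Yang and Li \cite{YL} obtain them for general input
distributions by local Rademacher complexity. Zhou et al.\ \cite{ZWLYZ} treat
deep networks by uniform approximation of the NTK, under an assumption on the
effective dimension.

Section \ref{sec:pre} fixes the setting, Section \ref{sec:results} states the
theorem, and Section \ref{sec:conc} concludes. The assumptions and the complete
proof are in the Appendix. The proof does not invoke any of the works cited
above.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation}\quad
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the
indicator function is $\II$, and $\preceq$ is the positive semidefinite order.
We set $\sign(0)=1$. Asymptotic notation refers to $n\to\infty$ with the
dimension and the data distribution fixed.

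\medskip\noindent\textbf{Classification problem settings}\quad
The data $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of a pair
$(X,Y)\in\Omega\times\{-1,1\}$ with law $P$. Here $\Omega$ is a compact subset of
the unit sphere $\Sd$ and $d\ge2$.\footnote{This is implicit in \cite{HWWL}. For
$d=1$ and $n\ge3$ two inputs coincide, so the NTK matrix is singular and the
width condition there cannot be met.} Write $P_X$ for the law of $X$ and
$\|f\|_P^2=\int f^2\,dP_X$. Let
\[
\eta(x)=\PP(Y=1\mid X=x),\qquad f^*(x)=\E[Y\mid X=x]=2\eta(x)-1 .
\]
The misclassification error $L(f)=P(\sign f(X)\ne Y)$ has minimum $L^*=L(f^*)$.

\begin{definition}[Tsybakov's noise condition]
The law $P$ has noise exponent $\kappa\in[0,\infty]$ if, for some $C,T>0$, we have
$P_X(|f^*|<\tau)\le C\tau^\kappa$ whenever $0<\tau<T$.
\end{definition}

\noindent\textbf{Neural network setup}\quad
For a weight vector $W=(W_1,\dots,W_m)\in\R^{md}$ with blocks $W_r\in\R^d$, let
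\[
f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{0,W_r^\top x\}.
\]
The signs $a_r$ are uniform on $\{-1,1\}$ and are not trained. The initial
weights are $W_r(0)=\xi g_r$, with $\xi>0$ and $g_r\sim N(0,I_d)$. All the $a_r$
and $g_r$ are independent of one another and of the data. We write $W(k)$ for
the result of $k$ steps of GD, with learning rate $\zeta$, on the objective
\[
\sum_{i=1}^n\bigl(f_W(x_i)-y_i\bigr)^2+\mu\|W\|^2 .
\]
The update rule and the NTK are written out in Appendix \ref{app:gd}.

\section{Theoretical Results}\label{sec:results}

We use two assumptions, stated in Appendix \ref{app:ass}. Assumption
\ref{as:train} is the training regime of \cite{HWWL}: the width is polynomial,
and $\zeta\mu k$ lies between two logarithms. The polynomials are left
unspecified there, and we make them explicit. Assumption \ref{as:eta} is
unchanged from \cite{HWWL} and places $\eta$ in the reproducing kernel Hilbert
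space of the NTK.

\subsection{Generalization error bound}

\begin{theorem}[Excess risk with noisy labels]\label{thm:main}
Let Assumptions \ref{as:train} and \ref{as:eta} hold, so that in particular
$\mu\asymp n^{\frac{d-1}{2d-1}}$. Then
\begin{equation}\label{eq:L2}
\|f_{W(k)}-f^*\|_P^2=O_\PP\bigl(n^{-\frac d{2d-1}}\bigr).
\end{equation}
If $P$ has noise exponent $\kappa$, then
\begin{equation}\label{eq:main}
L(f_{W(k)})=L^*+O_\PP\bigl(n^{-\frac{d(\kappa+1)}{(2d-1)(\kappa+2)}}\bigr),
\end{equation}
where $(\kappa+1)/(\kappa+2)$ is read as $1$ when $\kappa=\infty$.
\end{theorem}

The bound \eqref{eq:main} is the conclusion of \cite[Theorem 3.1]{HWWL}. That
theorem also assumes that $P_X$ has a bounded continuous density, whereas here
$P_X$ is arbitrary.

\subsection{Origin of the rate}

Let $\hat f$ be ridge regression on the initial features. Lemma \ref{lem:gd}
shows that $\|f_{W(k)}-\hat f\|_P^2=O_\PP(\mu^{-2})$, which is within the rate
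in \eqref{eq:L2}. Lemma \ref{lem:ridge}, applied with an $\varepsilon$-net, gives
\[
\E\|\hat f-f^*\|_P^2\ \lesssim\ \frac1m+\frac\mu n+
\frac{\varepsilon^{1-d}}n+\frac\varepsilon\mu .
\]
The four terms are the costs of finite width, of the penalty, of one parameter
per net point, and of rounding. The last three balance at
$\varepsilon=n^{-1/(2d-1)}$ and $\mu\asymp n^{(d-1)/(2d-1)}$.

\begin{remark}[Extension to low-dimensional supports]
The dimension affects the exponent only through the size of the net. Suppose
that $\Omega$ has $\varepsilon$-nets of size $O(\varepsilon^{-s})$ for some
$s\ge1$. Then the same proof works with $s+1$ in place of $d$, both in the
choice of $\mu$ and in the rates.
\end{remark}

\section{Conclusions}\label{sec:conc}

The fast rate for square loss follows from the contraction supplied by weight
decay, the exchangeability of the sample, and the fact that a random hyperplane
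rarely separates two nearby inputs. We have not optimized the polynomial in the
width condition. As in \cite{HWWL}, the number of iterations is bounded above,
so that the decaying initialization still determines most activations. The
separate results of that paper on separable classes and on uniform calibration
are not considered here.

\appendix

\section{Gradient Descent and Neural Tangent Kernel}\label{app:gd}

\paragraph{Gradient descent}
For $x\in\Sd$ and $w\in\R^d$, put
\[
\psi_x(w)=\II\{w^\top x\ge0\}\,x,\qquad
z_W(x)=\frac1{\sqrt m}\bigl(a_1\psi_x(W_1),\dots,a_m\psi_x(W_m)\bigr)\in\R^{md}.
\]
Then $\|z_W(x)\|\le1$ and $f_W(x)=\ip W{z_W(x)}$. With $\rho=1-2\zeta\mu$, one
step of GD is
\begin{equation}\label{eq:gd}
W(t+1)=\rho W(t)-2\zeta\sum_{i=1}^n\bigl(f_{W(t)}(x_i)-y_i\bigr)z_{W(t)}(x_i).
\end{equation}
We abbreviate $z=z_{W(0)}$ and $f_0=f_{W(0)}$. Note that
$\psi_x(W_r(0))=\psi_x(g_r)$.

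\paragraph{Neural tangent kernel}
With $g\sim N(0,I_d)$, the NTK is $h(x,x')=\E[\psi_x(g)^\top\psi_{x'}(g)]$. Let
$\cN$ be its reproducing kernel Hilbert space on $\Sd$. The map
$h(\cdot,x)\mapsto\psi_x$ preserves inner products, so it extends to a linear
isometry from $\cN$ into $L^2(N(0,I_d);\R^d)$. If $v$ is the image of $f\in\cN$,
the reproducing property becomes
\begin{equation}\label{eq:rep}
f(x)=\E[v(g)^\top\psi_x(g)],\qquad \E\|v(g)\|^2<\infty .
\end{equation}
The constant function $1$ also has this form, with $v(g)=\sqrt{2\pi}\,g$. We use
nothing else about $\cN$.

\section{Assumptions}\label{app:ass}

\begin{assumption}\label{as:train}
We have $\mu\asymp n^{\frac{d-1}{2d-1}}$ and $\xi=O(1)$. For all large $n$, we
have $0<\zeta\le1/(4n)$ and
\begin{equation}\label{eq:window}
\frac{n^7}{\xi\sqrt m}\le\rho^k\le\frac1{n^2}.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:eta}
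The function $\eta$ agrees on $\Omega$ with an element of $\cN$.
\end{assumption}

From now on $n$ is large enough that $2\le\mu\le n$, and hence $1/2\le\rho<1$.
Note that \eqref{eq:window} forces $m\ge\xi^{-2}n^{18}\gtrsim n$.

We compare Assumption \ref{as:train} with \cite[Appendix D]{HWWL}. The conditions
there on $\mu$ and $\xi$ are the same. The learning rate there is
$o(n^{-(3d-1)/(2d-1)})$, which is eventually below $1/(4n)$. The remaining
conditions there are $m\ge\xi^{-2}\,\mathrm{poly}(n,1/\lambda_0)$ and
\[
\log\mathrm{poly}_1(n,\xi,1/\lambda_0)\lesssim\zeta\mu k\lesssim
\log\mathrm{poly}_2(\xi,1/n,\sqrt m),
\]
where $\lambda_0$ is a high-probability lower bound on the smallest eigenvalue of
$(h(x_i,x_j))_{i,j}$. The polynomials and constants are not specified, so the
theorem asserts that a suitable choice exists. Since
$e^{-4\zeta\mu}\le\rho\le e^{-2\zeta\mu}$, condition \eqref{eq:window} follows
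from the choice
\[
m\ge8\xi^{-2}n^{22},\qquad
\log n\le\zeta\mu k\le\tfrac14\log\bigl(\xi n^{-7}\sqrt m\bigr).
\]
This has the required form and does not involve $\lambda_0$. The interval for
$\zeta\mu k$ has length at least $1/4\ge\zeta\mu$, so an admissible integer $k$
exists.

\section{Proof of the Main Result}\label{app:main}

Let $\hat\theta$ be the minimizer over $\theta\in\R^{md}$ of
\begin{equation}\label{eq:ridge}
\sum_{i=1}^n\bigl(\ip\theta{z(x_i)}-y_i\bigr)^2+\mu\|\theta\|^2,
\end{equation}
and let $\hat f=\ip{\hat\theta}z$. We need two lemmas, which are proved in
Appendix \ref{app:lemmas}.

\begin{lemma}[GD tracks ridge regression]\label{lem:gd}
Under Assumption \ref{as:train}, $\|f_{W(k)}-\hat f\|_P=O_\PP(1/\mu)$.
\end{lemma}

\begin{lemma}[Risk of ridge regression]\label{lem:ridge}
Fix the initialization and let $\mu\ge2$. For every $\theta\in\R^{md}$ and every
measurable map $q:\Omega\to\Sd$ with at most $M$ values,
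\[
\frac14\,\E\|\hat f-f^*\|_P^2\le\|\ip\theta z-f^*\|_P^2
+\frac{\mu\|\theta\|^2+M}n+\frac{\E\|z(X)-z(q(X))\|^2}\mu .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We choose $\theta$ and $q$ in Lemma \ref{lem:ridge} and average over the
initialization.

By Assumption \ref{as:eta}, $f^*=2\eta-1$ has a representation \eqref{eq:rep} on
$\Omega$. Put $B=\E\|v(g)\|^2$ and $\theta_r=a_rv(g_r)/\sqrt m$. Then
$\ip\theta{z(x)}=\frac1m\sum_rv(g_r)^\top\psi_x(g_r)$ is an average of $m$
independent variables with mean $f^*(x)$ and second moment at most $B$. Hence
\[
\E\|\theta\|^2=B,\qquad\E\|\ip\theta z-f^*\|_P^2\le B/m .
\]

Let $\varepsilon=n^{-1/(2d-1)}$, and let $q$ round to the nearest point of a
maximal $\varepsilon$-separated subset of $\Sd$, with ties broken in a fixed
order. This set has $M=O(\varepsilon^{1-d})$ points, because the open balls of
radius $\varepsilon/2$ around them are disjoint and lie in a shell of volume
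$O(\varepsilon)$. By maximality, $\|x-q(x)\|\le\varepsilon$. The hyperplane
$g^\perp$ separates two unit vectors $x,x'$ with probability
$\arccos(x^\top x')/\pi\le\|x-x'\|/2$. Therefore, for each $x$,
\[
\E\|z(x)-z(q(x))\|^2=\E\|\psi_x(g)-\psi_{q(x)}(g)\|^2
\le\varepsilon^2+\varepsilon/2\le2\varepsilon .
\]

With $\gamma_n=n^{-d/(2d-1)}$, Lemma \ref{lem:ridge} now gives
\[
\frac14\,\E\|\hat f-f^*\|_P^2\le\frac Bm+\frac{\mu B+M}n+\frac{2\varepsilon}\mu
=O(\gamma_n).
\]
Since $d\ge2$, we also have $\mu^{-2}=O(\gamma_n)$. Markov's inequality and
Lemma \ref{lem:gd} yield \eqref{eq:L2}.

Finally, for any $f$ we have
$L(f)-L^*=\int|f^*|\,\II\{\sign f\ne\sign f^*\}\,dP_X$, and $|f^*|\le|f-f^*|$
wherever the signs differ. Splitting according to whether $|f^*|<\tau$ gives
\[
L(f)-L^*\le C\tau^{\kappa+1}+\|f-f^*\|_P^2/\tau,\qquad0<\tau<T .
\]
For $\kappa<\infty$, take $\tau=\gamma_n^{1/(\kappa+2)}$. For $\kappa=\infty$,
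take a fixed $\tau<\min\{1,T\}$, so that the first term vanishes. In both cases
\eqref{eq:main} follows from \eqref{eq:L2}.
\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:gd}}

\emph{Few neurons change sign.} Define $\delta(x)>0$ by
\[
\delta(x)^2=\frac1m\,\#\{r:|g_r^\top x|\le n^{-4}\}+4n^{-4}.
\]
Consider any $W=\rho^tW(0)+V$ with $0\le t\le k$ and $\|V\|\le2n$. Fix $x\in\Sd$
and let $J=\{r:\psi_x(W_r)\ne\psi_x(g_r)\}$. For $r\in J$, exactly one of the
numbers $W_r^\top x$ and $\rho^t\xi g_r^\top x$ is negative, and their difference
is $V_r^\top x$. So both have absolute value at most $\|V_r\|$.

By \eqref{eq:window}, each $r\in J$ therefore has $|g_r^\top x|\le n^{-4}$ or
$\|V_r\|\ge n^3/\sqrt m$. The second alternative holds for at most $4mn^{-4}$
indices, so $|J|\le m\delta(x)^2$. By Cauchy--Schwarz,
\[
|\ip W{z_W(x)-z(x)}|\le\frac1{\sqrt m}\sum_{r\in J}\|V_r\|\le2n\delta(x).
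\]
As $\ip W{z(x)}=\rho^tf_0(x)+\ip V{z(x)}$, we have shown that
\begin{equation}\label{eq:lin}
\|z_W(x)-z(x)\|\le\delta(x),\qquad
|f_W(x)-\ip V{z(x)}|\le\rho^t|f_0(x)|+2n\delta(x).
\end{equation}

For each $x$ we have $\E\delta(x)^2\le5n^{-4}$, because $g_r^\top x$ is standard
normal. We also have $\E f_0(x)^2\le\xi^2$, because the $a_r$ are independent and
centered. Thus
\[
F=\sum_{i=1}^n|f_0(x_i)|\qquad\text{and}\qquad G=5n\sum_{i=1}^n\delta(x_i)
\]
satisfy $\E F=O(n)$ and $\E G=O(1)$. Since $\mu\to\infty$, the event
$F+G\le\mu n$ has probability tending to one. We work on this event.

\medskip\noindent\emph{Contraction.} Let $z_i=z(x_i)$ and
$A=\mu I+\sum_{i=1}^nz_iz_i^\top$. Then $A\hat\theta=\sum_iy_iz_i$ and
$\mu I\preceq A\preceq2nI$. It follows that $\|\hat\theta\|\le n$ and
$0\preceq I-2\zeta A\preceq\rho I$. Put $V(t)=W(t)-\rho^tW(0)$. The update
\eqref{eq:gd} can be rewritten as
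\[
V(t+1)-\hat\theta=(I-2\zeta A)\bigl(V(t)-\hat\theta\bigr)-2\zeta e_t,
\]
where
\[
e_t=\sum_{i=1}^n\Bigl[\bigl(f_{W(t)}(x_i)-\ip{V(t)}{z_i}\bigr)z_{W(t)}(x_i)
+\bigl(\ip{V(t)}{z_i}-y_i\bigr)\bigl(z_{W(t)}(x_i)-z_i\bigr)\Bigr].
\]
Let $D_t=\|V(t)-\hat\theta\|$, so that $D_0\le n$. If $t<k$ and $D_t\le n$, then
$\|V(t)\|\le2n$, and \eqref{eq:lin} gives $\|e_t\|\le\rho^tF+G$. Hence
\begin{equation}\label{eq:rec}
D_{t+1}\le\rho D_t+2\zeta(\rho^tF+G)\le\rho n+2\zeta\mu n=n .
\end{equation}
By induction, \eqref{eq:rec} holds for all $t<k$. Iterating its first inequality,
\[
D_k\le\rho^kn+2\zeta k\rho^{k-1}F+\frac G\mu
\le\frac1n+\frac{2F}{\mu n}+\frac G\mu=O_\PP(1/\mu).
\]
Here we used $2\zeta\mu k\le\log\rho^{-k}\le\rho^{-k/2}$, together with
$\rho\ge1/2$ and $\rho^k\le n^{-2}$. Since $\|V(k)\|\le2n$, we may apply
\eqref{eq:lin} once more to obtain
\[
\|f_{W(k)}-\hat f\|_P\le D_k+n^{-2}\|f_0\|_P+2n\|\delta\|_P .
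\]
The last two terms are $O_\PP(1/n)$ by the moment bounds above. \qed

\subsection{Proof of Lemma \ref{lem:ridge}}

Draw a test input $x_0\sim P_X$ independently of the data. Let $Z$ be the matrix
with rows $z(x_i)^\top$ and $u$ the vector with entries $f^*(x_i)$, for
$i=0,\dots,n$. Ridge regression on these $n+1$ inputs maps labels to fitted
values through the hat matrix
\[
S=Z(Z^\top Z+\mu I)^{-1}Z^\top,\qquad\text{which satisfies}\qquad
0\preceq S\preceq I,\quad S\preceq ZZ^\top/\mu .
\]
In particular, $S_{00}\le1/\mu\le1/2$.

\medskip\noindent\emph{Leave-one-out.} Give $x_0$ the label $\hat f(x_0)$. This
adds to \eqref{eq:ridge} a nonnegative term that vanishes at $\hat\theta$, so the
minimizer does not change. Therefore
$\hat f(x_0)=S_{00}\hat f(x_0)+\sum_{j=1}^nS_{0j}y_j$, or equivalently
\[
(1-S_{00})\bigl(\hat f(x_0)-u_0\bigr)=(Su-u)_0+\sum_{j=1}^nS_{0j}(y_j-u_j).
\]
Given the inputs, the $y_j-u_j$ are independent and centered, with variance at
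most $1$. Also $\sum_{j\ge1}S_{0j}^2\le(S^2)_{00}\le S_{00}$. Squaring and taking
expectations gives
\begin{equation}\label{eq:loo}
\frac14\,\E\|\hat f-f^*\|_P^2\le\E\bigl[(Su-u)_0^2+S_{00}\bigr]
=\frac{\E\bigl[\|Su-u\|^2+\tr S\bigr]}{n+1},
\end{equation}
where the equality holds because $x_0,\dots,x_n$ are exchangeable.

\medskip\noindent\emph{Bias.} The minimum over $\theta'$ of
$\|Z\theta'-u\|^2+\mu\|\theta'\|^2$ equals $u^\top(I-S)u$. Since
$(I-S)^2\preceq I-S$,
\[
\|Su-u\|^2\le\|Z\theta-u\|^2+\mu\|\theta\|^2 .
\]

\noindent\emph{Trace.} The matrix $Z'$ with rows $z(q(x_i))^\top$ has at most $M$
distinct rows, so its rank is at most $M$. Let $\Pi$ be the orthogonal projection
onto its column space, and let $Q=I-\Pi$. Then $QZ=Q(Z-Z')$, so
\[
\tr S=\tr(\Pi S\Pi)+\tr(QSQ)\le M+\frac{\|QZ\|_F^2}\mu
\le M+\frac{\|Z-Z'\|_F^2}\mu .
\]
Insert these two bounds into \eqref{eq:loo}. The lemma follows because
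$\E\|Z\theta-u\|^2=(n+1)\|\ip\theta z-f^*\|_P^2$ and
$\E\|Z-Z'\|_F^2=(n+1)\,\E\|z(X)-z(q(X))\|^2$. \qed

\end{document}
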